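# MESH ADAPTIVE DIRECT SEARCH WITH A SINGLE POLL DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LTMADS algorithm of Audet and Dennis draws one random direction for each mesh size, retains it, and completes it to a positive basis at every iteration. This paper asks what happens if the completion is left out, so that each iteration tries a single point. We assume an empty SEARCH step and a bounded initial level set. Constraints are handled by the extreme barrier.

Stationarity survives, even if the iterates do not converge. Consider the iterates at which a mesh size is reached for the first time. With probability 1, each of their feasible accumulation points is Clarke stationary, provided the objective is Lipschitz near it and the hypertangent cone there is nonempty.

The main result is that the local rate is a stretched exponential. Suppose that $n\ge2$ and that the iterates converge to a nondegenerate interior minimizer or a nondegenerate vertex of a smooth problem, without landing on it. Then, almost surely, the error after $k$ trial points eventually lies between $\exp(-k^\beta)$ and $\exp(-k^\alpha)$, for constants $0<\alpha\le\beta<1$. For nondegenerate linear programs in the plane we find the exact exponent. It is about $0.0955$ for the minimization of $x_1+x_2$ over $x\ge0$. For the squared norm in high dimension, one may take $\beta=\exp(-c\sqrt n)$.

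**Key words.** Mesh adaptive direct search, convergence rate, positive basis, extreme barrier, Clarke derivatives, random environment.

## 1. Introduction.

We study a reduced form of the LTMADS algorithm [2] for minimizing $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ over a set $\Omega\subseteq\mathbb R^n$, which may be known only through yes or no answers.

One poll direction of LTMADS has a special status. It is denoted by $b(\ell)$, it is drawn when the mesh size first equals $4^{-\ell}$, and it is reused whenever that mesh size returns. The other directions complete $b(\ell)$ to a positive basis. Audet and Dennis observe in [2, Section 4.2] that the directions $b(\ell)$ are dense by themselves, but they keep the positive basis. Our question is what the algorithm does without it.

The prospects seem poor. Only one direction is available at each mesh size, and it can only be followed forward. Each failure halves the step, however far away the solution is.

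We first show that the method still finds Clarke stationary points with probability 1, under the local hypotheses on $f$ and $\Omega$ used in [2]. For LTMADS, Theorems 3.13 and 4.4 of [2] give this conclusion when the entire sequence of iterates converges. With one direction and an empty SEARCH, that assumption is not needed.

Our main objective is the rate. Let $n\ge2$, and let $x^*$ be a nondegenerate interior minimizer or vertex (Definition 4.1). We prove that there are constants $0<\alpha\le\beta<1$ such that almost every run that converges to $x^*$ without landing on it satisfies

$$\exp(-k^{\beta})\ \le\ \|x_k-x^*\|\ \le\ \exp(-k^{\alpha})\qquad\text{for all large }k. \tag{1.1}$$

Convergence is therefore faster than every power of $k$, and yet it is not linear.

Two effects compete in (1.1). The step can become much shorter than the error, and then progress is slow. But occasionally the directions attached to a few consecutive mesh sizes fit together, so that the algorithm cannot get past them until the error is comparable to the step. This happens however large the ratio was before. At an interior minimizer, the configuration that we use is a minimal positive basis spread over $n+1$ mesh sizes.

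A poll with one direction was used by Audet, Dennis and Le Digabel [3] for one process of a parallel method. We know of no earlier analysis of its rate, and the survey [11] reports no complexity results for MADS. Linear rates are known for direct search with positive spanning sets and sufficient decrease on smooth strongly convex functions [6]. They are also known for evolution strategies that try one fresh random point per iteration, with a different step size rule [1]. For fresh uniform directions and steps that are doubled or halved, the theory of Gratton, Royer, Vicente and Zhang [7] asks for two directions per iteration. Huang and Zhang [8] prove nonconvergence below the threshold of that theory. These results do not cover retained directions.

We borrow three ideas. The use of a long move along a random direction to exclude nonstationary limits comes from line search methods such as [12]. Lemma 4.2 treats the algorithm as a chip-firing process in the spirit of [4]. The exponent in Section 5.1 solves a moment equation, as it does for the random walks in random environment of Kesten, Kozlov and Spitzer [9].

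Section 2 states the algorithm, and Section 3 proves stationarity. Section 4 proves (1.1). Section 5 examines the exponent on two kinds of test problems: it is computed exactly for planar linear programs, and shown to be very small for the squared norm in high dimension.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $B_r(x)$ is an open ball. The barrier function $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. Unless stated otherwise, $c$ and $C$ are positive deterministic constants that may depend on the problem and change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. The single-poll algorithm.

We call $\ell\in\mathbb N$ the *level* of the mesh size $4^{-\ell}$, and we write

$$h_\ell=2^{-\ell},\qquad u_\ell=2^{-\ell}b(\ell).$$

The poll step $4^{-\ell}b(\ell)$ is then $h_\ell u_\ell$. As in [2, Section 4.1], the vectors $u_0,u_1,\dots$ are independent and are generated as follows. An index $\hat\imath$ is chosen uniformly, and entry $\hat\imath$ of $u_\ell$ is a random sign. The other entries are independent and uniform on $h_\ell\mathbb Z\cap(-1,1)$. Thus $\|u_\ell\|_\infty=1$, and $-u_\ell$ has the same law as $u_\ell$.

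The mesh update below is that of LTMADS.

> **SINGLE-POLL LTMADS**
>
> - INITIALIZATION: Choose $x_0\in\Omega$, and set $\ell_0=0$ and $k=0$.
> - POLL: Evaluate $f_\Omega$ at $x_k+h_{\ell_k}u_{\ell_k}$. The iteration is a *success* if the value is less than $f(x_k)$, and a *failure* otherwise.
> - UPDATE: After a success, let $x_{k+1}$ be the trial point and set $\ell_{k+1}=\max\{\ell_k-1,0\}$. After a failure, set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$. Increase $k$ and poll again.

Throughout the paper, $f(x_0)$ is finite and $\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded.

DEFINITION 2.1. *Let $T_\ell$ be the first $k$ with $\ell_k=\ell$, and let $\xi_\ell=x_{T_\ell}$. The iterations $T_\ell\le k<T_{\ell+1}$ form* stage $\ell$. *The $\sigma$-field generated by $u_0,\dots,u_{\ell-1}$ is denoted by $\mathcal F_\ell$.*

Each $T_\ell$ is finite. Indeed, before level $\ell$ is reached the iterates lie in a bounded part of $x_0+4^{-\ell}\mathbb Z^n$, so only finitely many successes are possible. The point $\xi_\ell$ is $\mathcal F_\ell$-measurable, and $u_\ell,u_{\ell+1},\dots$ are independent of $\mathcal F_\ell$.

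We will need three estimates on the directions. The first is essentially in the proof of [2, Theorem 4.3].

LEMMA 2.2. *Let $a,v\in\mathbb R^n$, $t\in\mathbb R$ and $\varepsilon\ge0$.*

(i) *If $\|v\|_\infty=1$ and $2h_\ell\le\delta\le1$, then $P[\|u_\ell-v\|_\infty<\delta]\ge(\delta/4)^{n-1}/(2n)$.*

(ii) *If $n\ge2$, then $P[\|u_\ell-v\|\le\varepsilon]\le2\varepsilon+h_\ell$. If also $|a_i|\ge\mu>0$ for all $i$, then $P[|a^Tu_\ell+t|\le\varepsilon]\le2\varepsilon/\mu+h_\ell$.*

(iii) *If $a\ne0$, then $P[|a^Tu_\ell|\le\varepsilon\|a\|]\le8n\varepsilon+h_\ell$.*

*Proof.* For (i), the index $\hat\imath$ and its sign match a given entry $\pm1$ of $v$ with probability $1/(2n)$. Each other entry has at least $2^\ell\delta-1$ suitable values out of $2^{\ell+1}-1$.

Given $\hat\imath$ and all the other entries, an entry $i\neq\hat\imath$ falls in a given interval of length $2\varepsilon$ with probability at most $2\varepsilon+h_\ell$. This proves (ii).

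For (iii), let $\|a\|=1$ and condition on $\hat\imath$. If $|a_i|\ge1/(4n)$ for some $i\ne\hat\imath$, the same observation applies. Otherwise $|a^Tu_\ell|\ge\frac34-\frac14=\frac12$, and the bound is trivial. ∎

## 3. Convergence to stationary points.

### 3.1. Preliminaries.

We use the definitions of [2]. A vector $v$ belongs to the hypertangent cone $T^H_\Omega(\hat x)$ if $y+tw\in\Omega$ for all $y\in\Omega$ near $\hat x$, all $w$ near $v$ and all small $t>0$. The generalized derivative is

$$f^\circ(\hat x;v)=\limsup_{\substack{y\to\hat x,\ t\downarrow0\\ y,\ y+tv\in\Omega}}\frac{f(y+tv)-f(y)}t .$$

The point $\hat x$ is *Clarke stationary* if $f^\circ(\hat x;\cdot)\ge0$ on the Clarke tangent cone [5].

Suppose that $f$ is Lipschitz near $\hat x$ and $T^H_\Omega(\hat x)\ne\emptyset$. By [2, Proposition 3.9], the value of $f^\circ(\hat x;\cdot)$ at a Clarke tangent vector is a limit of its values at hypertangent vectors. Hence, if $\hat x$ is not Clarke stationary, then $f^\circ(\hat x;v)<0$ for some $v\in T^H_\Omega(\hat x)$.

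### 3.2. Stationarity without convergence of the iterates.

The proof of the next result uses two consecutive levels with nearly opposite directions, which together perform a line search.

THEOREM 3.1. *With probability 1, the following holds. If $\hat x\in\Omega$ is an accumulation point of $\{\xi_\ell\}$, if $f$ is Lipschitz near $\hat x$, and if $T^H_\Omega(\hat x)\ne\emptyset$, then $\hat x$ is Clarke stationary.*

*Proof.* Consider triples $(z,v,r)$ with rational entries, $\|v\|_\infty=1$ and $0<r<1$. Call such a triple a *descent triple* if $f$ is bounded on $\Omega\cap B_{3r}(z)$ and

$$y+tw\in\Omega,\qquad f(y+tw)\le f(y)-rt \tag{3.1}$$

whenever $y\in\Omega\cap B_{3r}(z)$, $\|w-v\|_\infty<r$ and $0<t<r$. By Section 3.1 and the Lipschitz property, a point $\hat x$ that violates the theorem lies in $B_r(z)$ for some descent triple. There are countably many triples. It therefore suffices to fix one and show that, almost surely, $\xi_\ell\in B_r(z)$ only finitely often.

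Let $E_\ell\in\mathcal F_{\ell+2}$ be the event

$$\xi_\ell\in B_r(z),\qquad\|u_\ell+v\|_\infty<r,\qquad\|u_{\ell+1}-v\|_\infty<r .$$

By Lemma 2.2(i), $P[E_\ell\mid\mathcal F_\ell]\ge c$ when $\ell$ is large and $\xi_\ell\in B_r(z)$. Apply the conditional Borel–Cantelli lemma [13, Theorem 12.15] to the even and the odd levels separately. Almost surely, if $\xi_\ell\in B_r(z)$ infinitely often, then $E_\ell$ occurs infinitely often.

Suppose that $E_\ell$ occurs and $\sqrt n\,h_\ell<r$. Let $y\in\Omega\cap B_{2r}(z)$. By (3.1), level $\ell+1$ succeeds at $y$. Level $\ell$ fails at $y$: if $y'=y+h_\ell u_\ell$ is feasible, then (3.1) at $y'$ with $w=-u_\ell$ gives $f(y)<f(y')$.

The algorithm thus alternates between the two levels until it leaves $B_{2r}(z)$, and $f$ decreases by at least $r^2/\sqrt n$ during stage $\ell+1$. Since $f$ is bounded on $\Omega\cap B_r(z)$, this cannot happen infinitely often. ∎

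COROLLARY 3.2. *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $\Omega$ be closed and convex with nonempty interior. If $f$ has a unique minimizer $x^*$ on $\Omega$, then $x_k\to x^*$ with probability 1.*

*Proof.* The local hypotheses of Theorem 3.1 hold at every feasible point, and a Clarke stationary point is a minimizer. Hence $f(x_k)$ decreases to $f(x^*)$. The result follows because the initial level set is compact. ∎

## 4. The rate of convergence.

From now on, $n\ge2$. After fixing the local hypotheses, we describe the mechanism that reduces the error, bound the length of a stage, and show that long stages do occur.

### 4.1. Nondegenerate solutions.

DEFINITION 4.1. *A point $x^*$ is a* nondegenerate interior minimizer *if $x^*\in\operatorname{int}\Omega$, $f$ is $C^3$ near $x^*$, $\nabla f(x^*)=0$, and $H=\nabla^2f(x^*)$ is positive definite.*

*It is a* nondegenerate vertex *if $\Omega$ is given near $x^*$ by $n$ inequalities $y_i(x)\ge0$, where $f$ and the $y_i$ are $C^2$, $y(x^*)=0$, the Jacobian $J=y'(x^*)$ is nonsingular, and $\nabla f(x^*)$ is a combination of the $\nabla y_i(x^*)$ with strictly positive coefficients.*

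We fix such a point and arrange that $x^*=0$ and $f(0)=0$. In the vertex case we scale the $y_i$ so that $\nabla f(0)=\sum_i\nabla y_i(0)$.

Let $\mathcal C$ be the event that $x_k\to0$, and let $\mathcal C^*$ be the event that, in addition, no iterate equals $0$. These events coincide if some coordinate of $x_0-x^*$ is not a dyadic rational. In a statement made "on $\mathcal C$, for large $\ell$", the threshold on $\ell$ may be random. In estimates of probabilities it is deterministic.

For feasible $x$ near $0$, we have $f(x)\asymp\|x\|^2$ in the interior case and $f(x)\asymp\|y(x)\|\asymp\|x\|$ in the vertex case. Since $f(x_k)$ does not increase, there is a constant $M$ such that, on $\mathcal C$,

$$\|x_{k'}\|\le M\|x_k\|\qquad\text{for all large $k$ and all }k'\ge k. \tag{4.1}$$

The analysis follows the ratio of the error to the step,

$$\rho_\ell=\|\xi_\ell\|/h_\ell .$$

In the vertex case we use the open sets

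$$U_0=\{u:\nabla f(0)^Tu>\eta\},\qquad U_j=\{u:\nabla f(0)^Tu<-\eta,\ \ \nabla y_i(0)^Tu>\eta\text{ for }i\ne j\},$$

where $1\le j\le n$. We fix $\eta>0$ so small that each of them contains a vector with $\|u\|_\infty=1$. For $U_j$, normalize the vector $u$ for which $Ju$ has entry $-n$ in position $j$ and $1$ elsewhere. By Lemma 2.2(i), $u_\ell$ belongs to any given one of these sets with probability at least $c$, for large $\ell$.

Near $0$, a short step in $U_0$ always fails. A short step in $U_j$ lowers $f$ and raises every $y_i$ with $i\ne j$, so it fails only if it makes $y_j$ negative.

### 4.2. A positive basis spread over several levels.

The following deterministic lemma is the key to the upper bound. It places no upper limit on the initial values of the functions $y_j$.

LEMMA 4.2. *Let $h=h_\ell$ and $0<a\le A$. Suppose that functions $y_1,\dots,y_n$ have the following properties from time $T_\ell$ to time $T_{\ell+n+1}$, for $1\le j\le n$:*

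(a) *$y_j(x_k)\ge-Ah$;*

(b) *if level $\ell+j$ fails at $x_k$, then $y_j(x_k)\le Ah$;*

(c) *a success at level $\ell+j$ raises each $y_i$ with $i\ne j$ by an amount in $[ah,Ah]$.*

*Then $|y_j(\xi_{\ell+n+1})|\le Ch$ for all $j$, where $C$ depends only on $n$, $a$ and $A$.*

*Proof.* Let $\tau_j$ be the last iteration at level $\ell+j$ before $T_{\ell+n+1}$, and let $N_j$ count the successes between $\tau_j$ and $T_{\ell+n+1}$. Iteration $\tau_j$ is a failure, and afterwards the level stays above $\ell+j$. Hence these $N_j$ successes all occur at levels $\ell+j+2$ or higher. In particular, $N_n=0$. By (b) and (c),

$$y_j(\xi_{\ell+n+1})\le A(1+N_j)h. \tag{4.2}$$

For $j<n$, each of the $N_j$ successes also raises $y_{j+1}$ by at least $ah$. Combining (a) with (4.2) for $j+1$ gives $aN_j\le A(2+N_{j+1})$. Backward induction bounds every $N_j$, and the result follows from (a) and (4.2). ∎

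PROPOSITION 4.3. *There are constants $p,K>0$ and events $G_\ell\in\mathcal F_{\ell+n+1}$ such that $P[G_\ell\mid\mathcal F_\ell]\ge p$ for large $\ell$, and such that on $\mathcal C$, for large $\ell$, the event $G_\ell$ implies $\|\xi_{\ell+n+1}\|\le Kh_\ell$.*

*Proof.* In the vertex case, let $G_\ell$ be the event that $u_{\ell+j}\in U_j$ for $1\le j\le n$. The constraint functions satisfy (a) by feasibility, and (b) and (c) by the properties of the $U_j$. Lemma 4.2 gives the result.

In the interior case, write $\langle x,x'\rangle=x^THx'$ and $|x|=\langle x,x\rangle^{1/2}$. Choose a regular simplex $v_0,\dots,v_n$ for this inner product, with

$$|v_j|=1,\qquad\langle v_i,v_j\rangle=-1/n\quad(i\ne j),\qquad\xi_\ell=|\xi_\ell|v_0 .$$

Put $w_j=u_{\ell+j}/|u_{\ell+j}|$, and let $G_\ell$ be the event that $|w_j-v_j|<\delta$ for $0\le j\le n$. We choose $\delta$, depending only on $n$, so that $G_\ell$ implies the following:

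- $\langle w_i,w_j\rangle\le-1/(2n)$ for $i\ne j$, and $\langle v_0,w_j\rangle\le-1/(2n)$ for $j\ge1$;
- $w_0=-\sum_{j\ge1}\mu_jw_j$ with $\frac12\le\mu_j\le2$;
- $|x|\le C\max_{j\ge1}|\langle x,w_j\rangle|$ for all $x$.

Lemma 2.2(i) gives the bound on the probability. Now let $h=h_\ell$, and define for $j\ge1$

$$y_j(x)=-\nabla f(x)^Tw_j=-\langle x,w_j\rangle+O(\|x\|^2).$$

Then $y_j(\xi_\ell)\ge0$, and $\|x\|\le C\max_j|y_j(x)|$ near $0$.

The step at level $\ell+j$ is $\sigma_jw_j$ with $\sigma_j\asymp h$. Since $\nabla^2f$ is close to $H$, property (c) holds for suitable $a$ and $A$, and this step changes $y_j$ by at most $Ah$. Taylor's formula gives (b). By local convexity, the step can succeed only if $y_j>0$. Therefore (a) holds up to the first success at level $\ell$.

If level $\ell$ has no success before $T_{\ell+n+1}$, then Lemma 4.2 applies. Otherwise, let $x$ be the point from which it first succeeds. By convexity,

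$$\sum_{j\ge1}\mu_jy_j(x)=\nabla f(x)^Tw_0<0 .$$

Together with (a), this gives $|y_j(x)|\le4nAh$ for all $j$. Hence $\|x\|\le Ch$, and (4.1) completes the proof. ∎

### 4.3. The length of a stage.

A successful step may decrease $f$ by very little, and counting mesh points bounds the length of stage $\ell$ only by an exponential in $\ell$. The next lemma gives a polynomial bound. It also rules out unusually accurate steps.

LEMMA 4.4. *Almost surely on $\mathcal C$, for large $\ell$:*

(i) *$\rho_\ell\le\ell^C$;*

(ii) *$T_{\ell+1}-T_\ell\le\ell^C$;*

(iii) *if $\mathcal C^*$ occurs, then $\rho_\ell\ge\exp(-\log^3\ell)$.*

*Proof.* (i) Take $\lceil(2/p)\log\ell\rceil$ consecutive groups of $n+1$ levels, ending just below $\ell$. The probability that none of them realizes the event of Proposition 4.3 is at most $\ell^{-2}$. The Borel–Cantelli lemma and (4.1) give $\|\xi_\ell\|\le MK2^{-\ell+C\log\ell}$.

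(ii) A success at level $j$ during stage $\ell$ requires $h_j\le2M\|\xi_\ell\|$. By (i), all these levels lie in a deterministic set $I_\ell=\{\ell-m+1,\dots,\ell\}$ with $m=O(\log\ell)$. The stage has one more failure than it has successes, so it suffices to count the successes.

In the vertex case, Lemma 2.2(iii) and the Borel–Cantelli lemma give $|\nabla f(0)^Tu_j|\ge j^{-2}$ for large $j$. Along the successful steps of the stage, $\nabla f=\nabla f(0)+O(\ell^Ch_\ell)$. Each success therefore lowers $f$ by at least $h_\ell/(2\ell^2)$. The total decrease is at most $f(\xi_\ell)\le\ell^Ch_\ell$, which proves the claim.

In the interior case, write $s_j=h_ju_j$. For $j\in I_\ell$ and $S\subseteq I_\ell\setminus\{j\}$, let

$$Z(j,S)=s_j^TH\Big(s_j+\sum_{i\in S}s_i\Big).$$

We claim that for some constant $B$, almost surely for large $\ell$,

$$|Z(j,S)|\ge\ell^{-2B}h_\ell^2\qquad\text{for all such }j\text{ and }S. \tag{4.3}$$

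This is clear if $S=\emptyset$. Otherwise, fix $i\in S$. By Lemma 2.2(iii), every entry of $Hu_j$ has modulus at least $\ell^{-B}$, except with probability $C\ell^{-B}$. Given such a $u_j$ and all the directions other than $u_i$, Lemma 2.2(ii) shows that the inequality in (4.3) fails with probability at most $2\ell^{-B}+h_i$. There are at most $m2^m\le\ell^C$ pairs $(j,S)$. For large $B$, the Borel–Cantelli lemma gives (4.3).

Among any $m+1$ consecutive successes of the stage, two have the same level. Choose a closest such pair, with level $j$ and starting points $x$ and $x'$. The successes between them have distinct levels other than $j$, so $x'-x=s_j+\sum_{i\in S}s_i$ for some $S$. At the iterates of the stage, $f(x)=\frac12x^THx+O(\ell^Ch_\ell^3)$. Hence

$$[f(x)-f(x+s_j)]-[f(x')-f(x'+s_j)]=Z(j,S)+O(\ell^Ch_\ell^3).$$

Both brackets are positive, so one of them is at least $\frac12\ell^{-2B}h_\ell^2$. The total decrease is at most $f(\xi_\ell)\le\ell^Ch_\ell^2$, and (ii) follows.

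(iii) If stage $\ell$ contains a success, then it begins with one, at level $\ell$. In that case

$$\xi_{\ell+1}=\xi_\ell+\sum_{j\in I_\ell}\nu_jh_ju_j,\qquad\nu_j\in\mathbb N,\quad\nu_j\le\ell^C,\quad\nu_\ell\ge1 .$$

There are $\exp(O(\log^2\ell))$ possible vectors $\nu$. Put $\varepsilon=\exp(-\log^3\ell)$. For each $\nu$, conditionally on $\mathcal F_\ell$, Lemma 2.2(ii) shows that the right side has norm at most $\varepsilon h_\ell$ with probability at most $2\varepsilon+h_\ell$. These probabilities are summable over $\nu$ and $\ell$.

Hence $\rho_{\ell+1}\ge\exp(-\log^3\ell)$ after every sufficiently late stage that contains a success. On $\mathcal C^*$ there are infinitely many such stages, and every other stage doubles $\rho$. ∎

### 4.4. Long stages.

Near a solution, a run of $d$ failures multiplies $\rho$ by $2^d$ at a cost in probability of at most about $2^{-d}$. This alone would not give an exponent below 1. The improvement comes from stages that move the iterate but reduce the error only by a bounded factor. Such stages exist because $n\ge2$.

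LEMMA 4.5. *There are constants $q,\kappa,\rho_*>0$ with the following property. To each feasible $x\ne0$ near $0$ one can attach sets $W(x)$ and $D(x)$, each containing $u_\ell$ with probability at least $q$ for large $\ell$, such that $\nabla f(x)^Tu<0$ on $D(x)$. Moreover, on $\mathcal C$ and for large $\ell$, the conditions*

$$\rho_\ell\ge\rho_*,\qquad u_\ell\in W(\xi_\ell),\qquad u_{\ell+1}\in D(\xi_{\ell+1})$$

*imply that $\rho_{\ell+2}\ge\kappa\rho_\ell$ and that stage $\ell+1$ has at least $\kappa\rho_\ell$ iterations.*

*Proof.* In the vertex case, let $W(x)=U_0$ and $D(x)=U_j$, where $y_j(x)$ is the largest entry of $y(x)$. Level $\ell$ always fails, so $\xi_{\ell+1}=\xi_\ell$. Level $\ell+1$ succeeds as long as $y_j\ge Ch_\ell$, and each success lowers $y_j$ by at most $Ch_\ell$. If $\rho_*$ is large, there are at least $c\rho_\ell$ successes. Each raises the other $y_i$ by at least $ch_\ell$, so $\|\xi_{\ell+2}\|\ge c\|\xi_\ell\|$.

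In the interior case, use the inner product of Proposition 4.3 and let

$$W(x)=\Big\{u:\frac{\langle u,x\rangle}{|u||x|}>\frac9{10}\Big\},\qquad D(x)=\Big\{u:-\frac15<\frac{\langle u,x\rangle}{|u||x|}<-\frac1{10}\Big\}.$$

Lemma 2.2(i) provides $q$. Put $x=\xi_\ell$ and $w=u_{\ell+1}/|u_{\ell+1}|$. At the points $x+tw$ with $0\le t\le|x|/3$, the derivative of $f$ along $u_\ell$ is positive. By convexity, level $\ell$ fails at all of them, and in particular $\xi_{\ell+1}=x$.

The derivative along $w$ is $\langle x,w\rangle+t+O(|x|^2)$. It is negative for $t\le|x|/20$ and positive for $|x|/4\le t\le|x|/3$. If $\rho_*$ is large, then $|h_{\ell+1}u_{\ell+1}|\le|x|/40$. Stage $\ell+1$ therefore moves only along $w$, and ends with $|x|/40\le t\le|x|/3$. Both conclusions follow. ∎

For all other $x$, we define $W(x)$ and $D(x)$ to be the sets of one fixed reference point near $0$. The probability bounds then hold whatever the value of $\xi_\ell$.

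Let $c_0=1/(1+M)$. The next definition measures how likely the ratio $\rho$ is to become large.

DEFINITION 4.6. *A number $\gamma>0$ is a* growth exponent *if for every $t\ge2$ there are an integer $m\le C\log t$ and events $E_\ell\in\mathcal F_{\ell+m}$ such that*

- *$P[E_\ell\mid\mathcal F_\ell]\ge ct^{-\gamma}$ for large $\ell$;*
- *on $\mathcal C$, for large $\ell$, the event $E_\ell$ and the inequality $\rho_\ell\ge c_0$ imply $\rho_{\ell+m}\ge t$.*

*The constants and the thresholds on $\ell$ must not depend on $t$.*

PROPOSITION 4.7. *If $\gamma$ is a growth exponent and $\beta>\gamma$, then almost surely on $\mathcal C^*$ we have $\|x_k\|\ge\exp(-k^\beta)$ for large $k$.*

*Proof.* Fix $\gamma<\beta'<\beta$. For a large integer $L$, put $t=L^{1/\beta'}$ and cut $[L,2L)$ into windows of $\lceil\log^4L\rceil$ levels, discarding any remainder. In each window, let $\sigma$ be the first level of the first half with $\rho_\sigma\ge c_0$. If there is none, let $\sigma$ be the last level of the first half. This is a stopping time for $\{\mathcal F_\ell\}$.

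Call the window *slow* if $E_\sigma$ occurs, $u_{\sigma+m}\in W(\xi_{\sigma+m})$ and $u_{\sigma+m+1}\in D(\xi_{\sigma+m+1})$. Since $m=O(\log L)$, this is decided within the window. Given the past, it has probability at least $cL^{-\gamma/\beta'}$. The probability that no window is slow is thus at most

$$\exp\big(-cL^{1-\gamma/\beta'}/\log^4L\big).$$

Almost surely, there is a slow window for every large $L$.

Now suppose that $\mathcal C^*$ occurs. If $\ell$ is large and $\rho_\ell<c_0$, then the first trial at level $\ell$ fails, because a success would give $h_\ell\le(1+M)\|\xi_\ell\|<h_\ell$. So $\rho$ doubles until it reaches $c_0$. By Lemma 4.4(iii), $\rho_\sigma\ge c_0$ in every window once $L$ is large.

A slow window then gives $T_{2L}\ge\kappa L^{1/\beta'}$, by Lemma 4.5. If iteration $k$ belongs to a late stage $\ell$, it follows that $\ell\le Ck^{\beta'}$. Finally, (4.1) and Lemma 4.4(iii) give $\|x_k\|\ge\|\xi_{\ell+1}\|/M\ge e^{-\ell}$. ∎

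We can now prove the main result.

THEOREM 4.8. *Let $n\ge2$, and let $x^*$ be a nondegenerate interior minimizer or a nondegenerate vertex. There are constants $0<\alpha\le\beta<1$ such that, with probability 1, the following holds. If $x_k\to x^*$, then*

$$\|x_k-x^*\|\le\exp(-k^\alpha)\qquad\text{for large }k.$$

*If in addition no iterate equals $x^*$, then*

$$\|x_k-x^*\|\ge\exp(-k^\beta)\qquad\text{for large }k.$$

*Proof.* Let iteration $k$ belong to a late stage $\ell$. Lemma 4.4 and (4.1) give $k\le\ell^{C}$ and $\|x_k\|\le M\ell^C2^{-\ell}$. This proves the upper bound.

For the lower bound, it suffices to find a growth exponent less than 1. Choose an integer $r$ with $rq^2\kappa>4$. For $\delta>0$, let

$$F(x)=\{u:\nabla f(x)^Tu>\delta\|\nabla f(x)\|\},$$

with the same reference point convention as for $W$ and $D$. The sets $F(x)$ and $D(x)$ are disjoint. By symmetry and Lemma 2.2(iii), $u_\ell\in F(x)$ with probability at least $(1-8n\delta-h_\ell)/2$.

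On $\mathcal C$, for large $\ell$, a direction $u_\ell\in F(\xi_\ell)$ fails at once and doubles $\rho$. This follows from convexity in the interior case, and from $\nabla f(0)\ne0$ in the vertex case.

Divide $2r$ consecutive levels into $r$ pairs. Consider the event that one pair has its directions in $W$ and $D$, in that order, and that all the other directions lie in $F$. Here the set for level $j$ is evaluated at $\xi_j$. The $r$ choices of the pair give disjoint events. For small $\delta$ and large levels, their union has conditional probability at least

$$\pi=rq^24^{-r}.$$

If $\rho\ge\rho_*$ at the start, then this event multiplies $\rho$ by at least

$$\Gamma=4^{r-1}\kappa .$$

Our choice of $r$ gives $\pi\Gamma>1$. Since $\pi<1$, we also have $\Gamma>1$.

Let $E_\ell$ consist of a fixed number of directions in $F$, enough to raise $\rho$ from $c_0$ to $\max\{\rho_*,1\}$, followed by $\lceil\log t/\log\Gamma\rceil$ repetitions of the above event. This shows that $\log(1/\pi)/\log\Gamma<1$ is a growth exponent. ∎

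## 5. The exponent on test problems.

The first family of problems shows that the two exponents of Theorem 4.8 can be brought together. The second shows the effect of the dimension.

### 5.1. Linear programs in the plane.

Let $n=2$, and let $0$ be a nondegenerate vertex near which $f$, $y_1$ and $y_2$ are linear. Thus $y=Jx$ and $f=y_1+y_2$. Multiplying $f$ and $y$ by a common positive constant does not affect the algorithm, so we assume that $\|Ju\|_\infty\le\|u\|_\infty$ for all $u$.

We describe a direction $u$ by $w=Ju$. It is a *wall* if $w_1+w_2\ge0$, and a *descent* otherwise. Near $0$, a wall always fails, and a descent succeeds exactly when its trial point is feasible. For $a\in\{1,2\}$, let $\bar a$ be the other index. A descent *leaves edge $a$* if $w_a>0$. Its *ratio* is then $w_a/|w_{\bar a}|\in(0,1)$.

As $\ell\to\infty$, the law of $u_\ell$ tends to the uniform law on the boundary of $[-1,1]^2$. Under this limit law, let $L_a$ be the event that the direction is a descent leaving edge $a$, and define

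$$p_a=P[L_a],\qquad m_a(s)=E\big[\,|w_a/w_{\bar a}|^s\,\mathbf 1_{L_a}\big].$$

A *block* is a string of $g\ge1$ walls followed by $d\ge1$ descents. Given an entry edge $a$, we define its exit edge $b$ and its factor $\theta$ as follows.

- If the first descent leaves edge $a$, then $b=\bar a$ and $\theta$ is its ratio. Otherwise, $b=a$ and $\theta=1$.
- If any later descent of the block leaves edge $b$, then $\theta$ is reset to $0$.

LEMMA 5.1. *On $\mathcal C$, the following holds for large $\ell$. Suppose that a block starts at level $\ell$ and that $w_1w_2\ne0$ for each of its descents. Put $h=h_\ell$, $x=\xi_\ell$ and $x'=\xi_{\ell+g+d}$, and suppose that $y_a(x)<2h$. Then*

$$\min_iy_i(x')<2h_{\ell+g+d},\qquad f(x')\le\theta f(x)+3h .$$

*If $\theta>0$, then $y_b(x')<2h$. If moreover $|w_1|,|w_2|\ge\delta$ for every descent of the block, then $f(x')\ge\theta f(x)-4h/\delta$.*

*Proof.* A descent at level $j$ can fail only if $y_i<h_j$ for some $i$ with $w_i<0$. Applied to the last descent, this gives the first inequality. Since walls fail, only the descents of this block can succeed between $x$ and $x'$.

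Suppose that the first descent leaves edge $a$, with ratio $r$. Its stage follows this one direction to a point $x''$ with $y_b(x'')<h$, and

$$f(x'')=rf(x)+(1-r)\big(y_a(x)+y_b(x'')\big). \tag{5.1}$$

Hence $rf(x)\le f(x'')\le rf(x)+3h$. If the first descent does not leave edge $a$, put $x''=x$. In both cases $y_b(x'')<2h$, and the first descent has $w_b<0$.

If $\theta>0$, then every descent of the block has $w_b<0$, so $y_b$ stays below $2h$ after $x''$. The upper bound on $f(x')$ follows from $f(x')\le f(x'')$. If $|w_b|\ge\delta$ for these descents, then the sizes $h_j$ of the successful steps after $x''$ sum to at most $2h/\delta$. They lower $f$ by at most $4h/\delta$.

If $\theta=0$, let $j$ be the first level of the block whose descent leaves edge $b$. Each trial at level $j$ during stage $j$ directly follows a failure of the descent at level $j-1$, so $\min_iy_i<h$ at each of them. At the last one, $y_{\bar b}<h$.

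Consider the first of these trials at which $y_{\bar b}<h$. If it opens the stage, then $y_b<2h$ as before. Otherwise $y_b<h$ held at the preceding trial at level $j$. Since then, one step at level $j$ has added at most $h$ to $y_b$, and the steps at lower levels have decreased it. In both cases $f<3h$ at this trial, and so $f(x')<3h$. ∎

THEOREM 5.2. *For the planar problem above, let $\alpha^*$ be the smallest positive root $s$ of*

$$\big(1-(1-p_1)2^s\big)\big(1-(1-p_2)2^s\big)=2^{4s-2}\,m_1(s)\,m_2(s). \tag{5.2}$$

*Then $0<\alpha^*<1$, and almost surely on $\mathcal C^*$,*

$$\|x_k\|=\exp\big(-k^{\alpha^*+o(1)}\big).$$

*Proof.* The proof has three parts.

*The moment equation.* Call $A=2^{g+d}\theta$ the *multiplier* of a block. Cut a sequence of independent directions with the limit law into maximal blocks. For $0<s<1$, let $\Phi_{aa'}(s)$ be the expectation of $A^s\mathbf 1_{\{b=a'\}}$ for such a block with entry edge $a$. Put $z=2^s$ and $q_a=\frac12-p_a$. Summing over $g$ and $d$ gives

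$$\Phi_{aa}(s)=\frac{z}{2-z}\cdot\frac{zq_a}{1-zq_a},\qquad\Phi_{a\bar a}(s)=\frac z{2-z}\cdot\frac{z\,m_a(s)}{1-zq_{\bar a}} .$$

Equation (5.2) is $\det(I-\Phi(s))=0$ with the denominators cleared.

Let $\varphi(s)$ be the Perron root of $\Phi(s)$. The entries of $\Phi$ are log-convex in $s$, and hence so is $\varphi$ [10]. We have $\varphi(0+)<1$, because $\theta=0$ with positive probability from either edge. Also $\varphi(s)\to\infty$ as $s\to1$. Thus $\varphi$ equals 1 at exactly one point, and is less than 1 before it and greater than 1 after it. This point is $\alpha^*$.

*The upper bound on the error.* Fix $0<s'<s<\alpha^*$. Cut the actual sequence of directions into maximal blocks, starting at levels $\lambda_1<\lambda_2<\cdots$. Let the entry edge $a_i$ of block $i$ be the index of the smaller entry of $J\xi_{\lambda_i}$, and put $R_i=f(\xi_{\lambda_i})/h_{\lambda_i}$.

By Lemma 2.2(iii) and the Borel–Cantelli lemma, almost surely $w_1w_2\ne0$ and $|w_1+w_2|\ge h_j$ at all large levels $j$. Each late block follows the failure of a descent, so Lemma 5.1 applies to it on $\mathcal C$. If $\theta_i>0$ and $a_{i+1}\ne b_i$, then both entries of $y$ are below $2h_{\lambda_i}$ at the end of the block. In all cases, therefore,

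$$R_{i+1}\le A_i\mathbf 1_{\{a_{i+1}=b_i\}}R_i+4\cdot2^{g_i+d_i}. \tag{5.3}$$

Define $\tilde R_i$ by equality in (5.3), starting from the value 1 at a large deterministic index $i_0$. On $\mathcal C$ we have $R_i=O(\tilde R_i)$, with a random constant.

Let $e$ be a positive right Perron eigenvector of $\Phi(s)$. Given the earlier blocks, the expectation of $A_i^se_{b_i}$ is $(\varphi(s)+o(1))e_{a_i}$, uniformly as $i\to\infty$. This follows by dominated convergence, since walls and descents at level $j$ each have probability at most $\frac12+h_j$, and $2^s<2$. Because $t\mapsto t^s$ is subadditive and $\varphi(s)<1$, we obtain

$$E[e_{a_{i+1}}\tilde R_{i+1}^s]\le(1-c)\,E[e_{a_i}\tilde R_i^s]+C\qquad(i\ge i_0).$$

Hence $E[\tilde R_i^s]$ is bounded. Next, let

$$Y_i=2^{g_i+d_i}\sum_j\frac1{\max\{|\nabla f(0)^Tu_j|,\,h_j\}},$$

where the sum is over the descents of block $i$. By Lemma 2.2(iii), each summand has a bounded moment of order $s$. Summing over $g_i$ and $d_i$ as above shows that the conditional expectation of $Y_i^s$, given the earlier blocks, is bounded.

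A success at level $j$ lowers $f$ by $h_j|\nabla f(0)^Tu_j|$. A late block therefore has at most $R_iY_i$ successes, and $O(\tilde R_iY_i)$ iterations. The sum $S_N=\sum_{i_0\le i\le N}\tilde R_iY_i$ satisfies $E[S_N^s]\le CN$. Markov's inequality and the Borel–Cantelli lemma along powers of 2 give $S_N=O(N^{1/s'})$ almost surely.

If $T_{\lambda_i}\le k<T_{\lambda_{i+1}}$, then $k=O(i^{1/s'})$ and $f(x_k)\le R_i2^{-\lambda_i}=O(i^{1/s'}2^{-i})$. Letting $s'$ approach $\alpha^*$ proves the upper bound.

*The lower bound on the error.* Fix $\alpha^*<s<1$. By Proposition 4.7, it suffices to find a growth exponent less than $s$.

Restrict the expectations defining $\Phi(s)$ to blocks with $g,d\le K$ whose descents satisfy $1/K\le|w_1/w_2|\le K$. For large $K$, the resulting positive matrix $\Phi_K$ has Perron root greater than 1. Hence $(\Phi_K^N)_{11}$ grows exponentially in $N$.

This entry is the integral of $(A_1\cdots A_N)^s$ over the strings of $N$ restricted blocks that lead from edge 1 to edge 1, each exit edge being the next entry edge. Here the strings of a given length carry the product of the limit laws. The length has $O(N)$ possible values, and so has $\lfloor\log_2(A_1\cdots A_N)\rfloor$ when the product is nonzero.

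For large $N$, the pigeonhole principle therefore gives an integer $j$ and a set $\mathcal W$ of such strings, all of one length and with products in $[2^j,2^{j+1})$, whose probability $\pi_0$ makes $\pi_02^{js}$ as large as we please. We fix $N$ so that

$$\pi\,\Gamma^s>1,\qquad\text{where }\pi=\pi_0/2,\quad\Gamma=2^{j-1}.$$

The boundary of $\mathcal W$ is a null set for the limit law. At large levels, the actual directions thus form a string of $\mathcal W$ with probability at least $\pi$.

Suppose that such a string starts at a large level $\ell$, that $y_1(\xi_\ell)<2h_\ell$, and that $f(\xi_\ell)/h_\ell$ exceeds a large constant $R_*$. The restrictions bound $|w_1|$, $|w_2|$ and the factors $\theta$ away from zero. Apply Lemma 5.1 to the blocks in turn. After block $i$,

$$f\ge\theta_1\cdots\theta_i\,f(\xi_\ell)-Ch_\ell\ge\tfrac12\theta_1\cdots\theta_i\,f(\xi_\ell)>4h_\ell .$$

The exit edge is therefore the index of the smaller entry of $y$, and the lemma applies to the next block. The whole string multiplies $f(\xi_\ell)/h_\ell$ by at least $\Gamma>1$, and it restores the condition on $y_1$ at the new level.

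To obtain the starting conditions from $\rho_\ell\ge c_0$, use a fixed large number of walls followed by one direction in $U_1$. Each wall doubles $f(\xi_\ell)/h_\ell$. The last direction leaves edge 2 with a ratio bounded away from zero. It brings $y_1$ below its step size and, by (5.1), reduces $f$ by at most a constant factor.

Following this prefix by $\lceil\log t/\log\Gamma\rceil$ strings of $\mathcal W$ shows that $\log(1/\pi)/\log\Gamma<s$ is a growth exponent. ∎

EXAMPLE 5.3. *Consider the minimization of $x_1+x_2$ subject to $x\ge0$. By Corollary 3.2, the iterates converge to the origin with probability 1. A direction leaves a given edge with limit probability $\frac18$, and its ratio is then uniform on $(0,1)$. So $m_1(s)=m_2(s)=1/(8(1+s))$, and $\alpha^*$ is the positive root of*

$$\frac78\,2^s+\frac{4^s}{16(1+s)}=1 .$$

*Almost surely, either an iterate equals the origin, or $\|x_k\|=\exp(-k^{\alpha^*+o(1)})$ with $\alpha^*\approx0.0955$.*

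### 5.2. The squared norm in high dimension.

When $n$ is large, a few random directions are nearly orthogonal to each other and to the iterate. A level that fails by a typical margin then keeps failing for a long time, and this prevents the reduction in Proposition 4.3.

THEOREM 5.4. *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\Omega=\mathbb R^n$, $f(x)=\|x\|^2$ and $\beta=\exp(-c\sqrt n)$. Almost surely, either an iterate equals $0$, or $\|x_k\|\ge\exp(-k^\beta)$ for large $k$.*

*Proof.* By Corollary 3.2 and Proposition 4.7, it suffices to find a growth exponent at most $\exp(-c\sqrt n)$. In this proof all constants $c$ are absolute, and all levels are at least 4.

Given $\hat\imath$, the entries of $u_\ell$ are independent, symmetric and bounded by 1, with variance at least $0.3$. For a unit vector $a$, the variable $X=a^Tu_\ell$ therefore satisfies $E[X^2]\ge0.3$, $E[X^4]\le3$ and $E[e^{tX}]\le e^{t^2/2}$. The Paley–Zygmund inequality gives $P[X\ge\frac13]\ge c_1>0$. Integrating the last moment bound against a Gaussian gives $E[e^{X^2/4}]\le\sqrt2$.

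Let $m=\lfloor\sqrt n/400\rfloor$ and $U=[u_{\ell+1}\ \cdots\ u_{\ell+m}]$. By Markov's inequality, for each fixed $a$,

$$P\big[\|U^Ta\|^2>8m\|a\|^2\big]\le2^{m/2}e^{-2m}\le e^{-m}. \tag{5.4}$$

Call level $\ell$ *uphill* if $\xi_\ell^Tu_\ell\ge\|\xi_\ell\|/3$. Call it *typical* if one of the next $m$ levels is uphill and

$$\|U^T\xi_\ell\|^2\le8m\|\xi_\ell\|^2,\qquad\|U^Tu_\ell\|^2\le8mn,\qquad U^TU\succeq\tfrac n8I .$$

Given $\mathcal F_\ell$, level $\ell$ is typical except with probability $e^{-c\sqrt n}$. Indeed, the probability of finding no uphill level is at most $(1-c_1)^m$, and (5.4) handles the first two inequalities. For the third, Hoeffding's inequality shows that each diagonal entry of $U^TU$ is at least $n/4$, except with probability $e^{-cn}$. Applying (5.4) to each column against the others bounds the Frobenius norm of the off-diagonal part by $m\sqrt{8n}\le n/8$, except with probability $me^{-m}$.

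Suppose that level $\ell$ is both uphill and typical. Let $\Pi$ be the orthogonal projector onto the range of $U$. Then

$$\|\Pi\xi_\ell\|\le8\sqrt{m/n}\,\|\xi_\ell\|,\qquad\|\Pi u_\ell\|\le8\sqrt m .$$

Let $T_\ell\le k\le T_{\ell+m+1}$. As long as level $\ell$ has not succeeded, $x_k-\xi_\ell$ lies in the range of $U$. Since $\|x_k\|\le\|\xi_\ell\|$, it follows that $\|x_k-\xi_\ell\|\le2\|\Pi\xi_\ell\|$, and so

$$x_k^Tu_\ell\ge\Big(\frac13-\frac{128m}{\sqrt n}\Big)\|\xi_\ell\|\ge0 .$$

Thus level $\ell$ never succeeds in this period. For large $n$, we conclude that $\|x_k\|\ge\frac34\|\xi_\ell\|$ throughout it.

If level $\ell$ is uphill and the levels $\ell,\dots,\ell+N-1$ are all typical, we can apply this conclusion from each uphill level to the next. This gives

$$\rho_{\ell+N}\ge(3/2)^N\rho_\ell. \tag{5.5}$$

It remains to bound the probability of (5.5). Let $\mathcal G_i=\mathcal F_{\ell+(i-1)m}$, and let $B_i$ be the event that one of the $m$ levels starting at $\ell+(i-1)m$ is not typical. Then $B_i\in\mathcal G_{i+2}$ and $P[B_i\mid\mathcal G_i]\le\varepsilon^2$, where $\varepsilon=e^{-c\sqrt n}$.

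Let $Q_i\in\mathcal G_{i+1}$ be the event that $P[B_i\mid\mathcal G_{i+1}]\le\varepsilon$. By Markov's inequality, $P[Q_i\mid\mathcal G_i]\ge1-\varepsilon$. Consequently, on $Q_i$,

$$P[Q_{i+1}\setminus B_i\mid\mathcal G_{i+1}]\ge1-2\varepsilon .$$

Given $\mathcal F_\ell$, the probability that level $\ell$ is uphill and that none of $B_1,\dots,B_N$ occurs is therefore at least $(c_1-\varepsilon)(1-2\varepsilon)^N$.

Take for $E_\ell$ the event (5.5), which belongs to $\mathcal F_{\ell+N}$, with $N=\lceil\log(t/c_0)/\log(3/2)\rceil$. This shows that $-\log(1-2\varepsilon)/\log(3/2)$ is a growth exponent. ∎

## 6. Discussion.

With an empty SEARCH, the retained direction of LTMADS is enough for Clarke stationarity. At the solutions of Definition 4.1 it is also enough for a rate faster than any power of $k$, because the mesh update makes neighboring levels work together. It is not enough for a linear rate. Example 5.3 and Theorem 5.4 show how small the exponent can be, and we do not propose the single-poll method for practical use.

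Several questions remain. We proved that the exponent has an exact value only for planar linear programs. Our rate analysis does not cover solutions with between $1$ and $n-1$ active constraints. Finally, the proofs use the fact that the level changes only through the retained directions, so they do not apply as they stand to a nonempty SEARCH or to the full LTMADS frame.
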